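# Hierarchical Clustering into Expanders: One Tree for All Conductance Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In Hierarchical $\mathcal F$-Clustering, introduced by Szyfelbein and Dereniowski, a graph is split recursively until every cluster belongs to a class $\mathcal F$, and the hierarchy is evaluated by Dasgupta's objective. Their framework requires $\mathcal F$ to be closed under subgraphs, so it cannot stop at a cluster because the cluster is well connected. We give a bicriteria approximation for this halting rule, for all thresholds at once. In randomized polynomial time we compute a single tree which, for every $\phi$, can be pruned so that its leaves have conductance $\Omega(\phi/\sqrt{\log n})$ and its cost is $O(\sqrt{\log n})$ times that of the best tree whose leaves have conductance at least $\phi$. Improving either factor would improve the best known approximation of graph conductance or of classical Hierarchical Clustering.

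The same ideas apply to the flat problem of Kannan, Vempala and Vetta, which asks for the cheapest partition into clusters of conductance at least $\phi$. The classical algorithm loses a factor $O(\log^{3/2}n)$ in both cost and conductance. For polynomially bounded weights, we obtain cost at most $1.3$ times the optimum with conductance $\phi/\log^{1+o(1)}n$. More precisely, we come arbitrarily close to any ratio achievable for Multiway Cut, and we show that this is best possible.

**Keywords:** Hierarchical $\mathcal F$-Clustering, Conductance, Expander Decomposition, Multiway Cut, Approximation Algorithms.

## 1 Introduction

Let $G=(V,E,c)$ be a connected graph whose edge capacities measure similarity, and let $w$ be a vertex weight function. A *clustering tree* $T$ splits $V$ recursively. Dasgupta's objective [8], denoted $\mathrm{cost}(T)$, charges each cut edge its capacity times the weight of the cluster in which it is cut. Szyfelbein and Dereniowski [21] proposed to halt the recursion once a cluster lies in a prescribed class $\mathcal F$. They obtained ratio $O(\log n\log\log n)$ for trees and $O(\log n)$ for clusters of bounded diameter in a fixed metric.

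Their approach uses a covering linear program, and so depends on the fact that cutting more edges never hurts. A halting rule of this kind can say that a cluster is sparse or small, but not that it is cohesive.

The standard measure of cohesion is conductance, proposed for clustering by Kannan, Vempala and Vetta [11]. Given vertex volumes $\mu$, usually the weighted degrees in $G$, a nonempty set $P\subseteq V$ is a *$\phi$-expander* if
$$c(S,P\setminus S)\ \ge\ \phi\cdot\min\{\mu(S),\mu(P\setminus S)\}\qquad\text{for all }S\subseteq P .$$
Let $\mathrm{OPT}_\phi$ be the minimum cost of a clustering tree whose leaves are $\phi$-expanders. We ask whether $\mathrm{OPT}_\phi$ can be approximated as well as the classical objective, and whether one needs to know $\phi$ to do so. Even deciding whether $\mathrm{OPT}_\phi=0$ amounts to computing the conductance of $G$, so we allow the algorithm to relax $\phi$.

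### 1.1 Motivations and applications

The classical objective can be almost blind to cluster structure. On two cliques of size $n/2$ joined by an edge, every tree with singleton leaves costs $\Theta(n^3)$. Every such tree is therefore a constant-factor approximation, including those that mix the cliques. In contrast, $\mathrm{OPT}_{1/2}=n$, while any tree that splits a clique costs $\Omega(n^2)$. Halting at expanders removes the cost paid inside cohesive clusters and measures how these clusters are separated and arranged.

A second reason for building a hierarchy is to postpone the choice of granularity. A halting rule with a parameter seems to give up this advantage. Our result keeps it: the tree is computed once, and the threshold can be chosen afterwards.

### 1.2 Our results and techniques

A *pruning* of a tree is obtained by selecting some clusters and deleting their proper descendants. Our algorithms are randomized only through their subroutines, and all guarantees hold with high probability.

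**Theorem 1.1.** *Given a connected graph with positive integer capacities $c$, weights $w$ and volumes $\mu$, written in binary, one can compute in polynomial time a clustering tree $T$ with the following property. For every $\phi>0$, some pruning $T_\phi$ of $T$ has only $\Omega(\phi/\sqrt{\log n})$-expanders as leaves and satisfies*
$$\mathrm{cost}(T_\phi)=O(\sqrt{\log n})\cdot \mathrm{OPT}_\phi .$$

For large $\phi$ only singletons are expanders, and Theorem 1.1 reduces to the best known guarantee for classical Hierarchical Clustering [5, 6]. Both factors in the theorem are in fact $O(\beta)$, where $\beta$ is the approximation ratio of weighted Sparsest Cut on induced subgraphs of $G$.

Next, let $\mathrm{FLAT}_\phi$ be the minimum capacity cut by a partition of $V$ into $\phi$-expanders. This is the problem of [11]. The algorithm given there, combined with the Sparsest Cut algorithm of [3], loses $O(\log^{3/2}n)$ in both capacity and conductance when weights are polynomially bounded. We improve both factors.

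**Theorem 1.2.** *Let $G$ be connected, and let $c$ and $\mu$ be polynomially bounded positive integers. Let $\alpha$ be any approximation ratio achievable for Multiway Cut, for example $1.2965$ [20], and fix $\eta>0$. In polynomial time one can compute:*

1. *given $\phi$, a partition into $(\phi/\log^{1+o(1)}n)$-expanders that cuts at most $(\alpha+\eta)\,\mathrm{FLAT}_\phi$;*
2. *given $\phi$, a partition into $\Omega(\phi/\sqrt{\log n})$-expanders that cuts at most $\log^{1/2+o(1)}n\cdot\mathrm{FLAT}_\phi$;*
3. *a single tree which, for every $\phi$, has a pruning whose leaves are $(\phi/\log^{1+o(1)}n)$-expanders and which cuts at most $14\,\mathrm{FLAT}_\phi$.*

*For weights written in binary, the same holds with $O(\log^{3/2}n)$ in place of $\log^{1+o(1)}n$ and $O(\log n)$ in place of $\log^{1/2+o(1)}n$.*

Section 7 gives reductions showing that the two factors in Theorem 1.1 and the constant in Theorem 1.2(1) cannot be improved without progress on conductance, Hierarchical Clustering and Multiway Cut, respectively.

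The algorithm used in both [8] and [11] is recursive sparsest cut, and it does not suffice here even with exact cuts. Take $\mu=w$ and a hub of weight $1$. Join the hub by an edge of capacity $2$ to a vertex of weight $4^{L+1}$, and by unit edges to vertices of weights $4,4^2,\dots,4^L$. Each weighted vertex models a cluster that needs no splitting. To separate all these vertices, recursive sparsest cut removes the unit edges one by one and pays at least $L\cdot4^{L+1}$. Cutting the edge of capacity $2$ first leads to cost $O(4^L)$.

The main obstacle is that an approximate cut may pass through optimal clusters. Their fragments need not be expanders, so the optimum does not restrict to a solution of a subproblem. We show that every fragment contains a *core* that covers all but a controlled volume and is never split by certain minimum cut computations (Section 3). The algorithms do not know the cores.

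Using cores, we partition a cluster $H$ at a price of $O(\beta)$ times a local share of the optimum, plus a small constant times the boundary of $H$ (Section 4). The second term pays for the damage done by earlier cuts. Its coefficient does not depend on $\beta$, so the total damage is a small fraction of the cost of the tree. This also lets us extend any given tree cheaply, and a doubling argument then handles all thresholds (Section 5). For the flat problem we alternate between sparse cuts, which separate cores, and Multiway Cut computations, which lower the cost without reuniting cores (Section 6).

### 1.3 Related Work

**Hierarchical Clustering.** The $O(\sqrt{\log n})$ ratio for Dasgupta's objective is due to Charikar and Chatziafratis [5] and Cohen-Addad et al. [6]. A version with demands appears in [22]. We use the level decomposition of [5], as does [21]. The algorithms of [13, 17] for well-clustered graphs exploit a partition into well-connected clusters, but approximate the classical objective. Doubling is a standard way to obtain nested solutions [9, 16].

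**Expander Decomposition.** Most work following [11] concerns worst-case bounds, in which one cuts at most $\gamma\phi\mu(V)$ to obtain $\phi$-expanders. Bansal, Jambulapati and Saranurak [4] achieved overhead $\gamma=\log^{1+o(1)}n$, and Anand [1] improved it to $O(\log n\log\log n)$. These bounds do not compare the output with $\mathrm{FLAT}_\phi$, which may be far smaller than $\phi\mu(V)$. Our flat algorithm converts them into approximation guarantees. Oveis Gharan and Trevisan [18] partition a graph into expanders under a spectral assumption.

**Cut Improvement and Multiway Cut.** Improving a cut by a maximum flow computation goes back to Lang and Rao [14] and Andersen and Lang [2]. Our construction of cores is related to the trimming of Saranurak and Wang [19]. Section 6 uses the isolating cuts of Dahlhaus et al. [7] and the known connection between labeling problems and Multiway Cut; see [12].

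## 2 Preliminaries

The functions $c$, $w$ and $\mu$ take positive integer values and extend additively to sets. The volumes $\mu$ do not change when we pass to a subgraph. We assume $n=|V|\ge2$. For $S\subseteq H\subseteq V$, write $\delta_H(S)=c(S,H\setminus S)$ and $\delta(S)=\delta_V(S)$. A *$\tau$-sparse cut* of $H$ is a set $\emptyset\ne S\subsetneq H$ with $\delta_H(S)\le\tau\min\{\mu(S),\mu(H\setminus S)\}$. For a partition $\mathcal Q$ of a vertex set, $\mathrm{cut}(\mathcal Q)$ is the total capacity of the edges joining different parts. Empty parts are ignored.

**Observation 2.1.** *If a set of measure $m$ is partitioned into pieces of measure at most $m/2$, then some union of pieces has measure in $[m/4,3m/4]$.*

Indeed, add pieces until the measure reaches $m/4$.

### 2.1 Problem definitions

A *clustering tree* is a rooted tree of nonempty vertex sets, called clusters. The root is $V$, and the children of each non-leaf cluster $H$ form a partition $\mathcal Q_H$ of $H$ into at least two parts. We put
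$$\mathrm{cost}(T)=\sum_H w(H)\,\mathrm{cut}(\mathcal Q_H),\qquad \mathrm{cut}(T)=\sum_H \mathrm{cut}(\mathcal Q_H).$$
Then $\mathrm{OPT}_\phi$ and $\mathrm{FLAT}_\phi$ are the minima of these two objectives over trees whose leaves are $\phi$-expanders. Both are nondecreasing in $\phi$. A tree *extends* each of its prunings.

Unlike [21], we do not require clusters to be connected. This makes no difference: expanders are connected, and replacing every cluster by its components increases neither objective.

### 2.2 Subroutines

**Theorem 2.2** ([3]; see [10] for arbitrary weights). *There is a polynomial-time algorithm which, given $H\subseteq V$ with $|H|\ge2$ and positive vertex weights $\pi$, minimizes $\delta_H(S)/\min\{\pi(S),\pi(H\setminus S)\}$ over $\emptyset\neq S\subsetneq H$ within a factor $\beta=O(\sqrt{\log n})$.*

Taking $\pi=\mu$ gives a procedure $\mathrm{Split}(H,\tau)$ that either returns a $\tau$-sparse cut of $H$ or *certifies* that $H$ is a $(\tau/\beta)$-expander. Singletons are always certified.

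**Theorem 2.3.** *Given $H\subseteq V$ and $\psi>0$, one can partition $H$ into $\psi$-expanders in polynomial time while cutting at most $\gamma\psi\mu(H)$, where $\gamma=\beta\log_2 n$. If $c$ and $\mu$ are polynomially bounded, one can take $\gamma=\log^{1+o(1)}n$.*

For the first bound, apply $\mathrm{Split}(\cdot,\beta\psi)$ recursively and charge each cut to the volume of the side with fewer vertices. The second bound is [4, Theorem 3.1] with node-weighting $\mu$, which gives overhead $\log\mu(H)\cdot\exp(O(\sqrt{\log\log\mu(H)}))$.

Multiway Cut asks for a minimum-capacity edge set separating given terminals from each other. We fix an $\alpha$-approximation algorithm for it, and may assume $\alpha\le2$ [7]. Finally, a cut function plus a linear function of the vertex set can be minimized exactly by one minimum $s$–$t$ cut computation.

## 3 Cores of expanders

Fix $\phi>0$ and $0<\varepsilon\le1/18$, and put $\lambda=\varepsilon\phi$. A set $A$ has *defect* $D\ge 0$ if
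$$\delta_A(S)+D\ \ge\ \phi\min\{\mu(S),\mu(A\setminus S)\}\qquad\text{for all }S\subseteq A .$$

**Observation 3.1.** *If $P$ is a $\phi$-expander and $H\subseteq V$, then $A=P\cap H$ has defect $\delta(H)$.*

This holds because $\delta_P(S)\le\delta_A(S)+\delta(H)$ and $\mu(P\setminus S)\ge\mu(A\setminus S)$ for $S\subseteq A$.

A nonempty set $K\subseteq H$ is a *core of $H$* if

- **(K1)** $\delta_H(K)\le\lambda\mu(K)/2$, and
- **(K2)** $c(N,K\setminus N)>c(N,H\setminus K)+\lambda\mu(N)$ for every nonempty $N\subseteq K$ with $\mu(N)\le\mu(K)/2$.

A core of $H$ is also a core of every $H'$ with $K\subseteq H'\subseteq H$. Moreover, it satisfies

- **(K3)** $c(N,H\setminus K)<c(N,K\setminus N)+\lambda\mu(N)$ for every nonempty $N\subseteq K$.

This follows from (K2) when $\mu(N)\le\mu(K)/2$, and from (K1) otherwise.

**Lemma 3.2.** *Let $\emptyset\ne A\subseteq H$ have defect $D$, and let $k=\delta_H(A)$. There is a set $K\subseteq A$, either empty or a core of $H$, such that $J=A\setminus K$ satisfies*
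$$\lambda\mu(J)\le 3k+18\varepsilon D\qquad\text{and}\qquad\delta_H(K)\le k+\lambda\mu(J).$$

*Proof.* Start with $K=A$. While $\mu(K)\ge\mu(A)/2$ and some $N$ violates (K2), remove $N$ from $K$. A removal changes $\delta_H(K)$ by $c(N,K\setminus N)-c(N,H\setminus K)\le\lambda\mu(N)$. Hence $\delta_H(K)\le k+\lambda\mu(J)$ throughout.

At the end $\mu(K)\ge\mu(A)/4$, so $\min\{\mu(K),\mu(J)\}\ge\mu(J)/3$. By the definition of defect,
$$\phi\mu(J)/3\le\delta_A(K)+D\le k+\lambda\mu(J)+D .$$
As $\lambda\le\phi/6$, this gives $\lambda\mu(J)\le6\varepsilon(k+D)$. If $K$ is a core, we are done.

Otherwise, either $\mu(K)<\mu(J)$, or (K1) fails and $\lambda\mu(K)<2k+2\lambda\mu(J)$. In both cases
$$\lambda\mu(A)\le2k+3\lambda\mu(J)\le2k+18\varepsilon(k+D)\le3k+18\varepsilon D,$$
so the empty set has the required properties. ∎

For $S\subseteq H$, let $\mathrm{Improve}_H(S)$ be any set $X\subseteq H$ minimizing
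$$\delta_H(X)+\lambda\mu(X\triangle S).$$
Let $\mathrm{Shrink}_H(S)$ be any minimizer of the same function over $X\subseteq S$.

**Lemma 3.3.** *Let $X=\mathrm{Improve}_H(S)$. For every core $K$ of $H$:*

1. *either $K\subseteq X$ or $K\cap X=\emptyset$;*
2. *if $K\subseteq S$, then $K\subseteq X$ and $K\subseteq\mathrm{Shrink}_H(S)$; if $K\cap S=\emptyset$, then $K\cap X=\emptyset$.*

*Moreover:*

3. *if $S$ is a $\tau$-sparse cut of $H$ and $\tau<\lambda$, then so is $X$.*

*Proof.* For $N\in\{K\cap X,\ K\setminus X\}$, moving $N$ to the other side of the cut gives
$$\delta_H(X\triangle N)\le\delta_H(X)-c(N,K\setminus N)+c(N,H\setminus K).\tag{1}$$

For the first claim, suppose both choices of $N$ are nonempty, and take the one of smaller volume. By (1) and (K2), the move lowers the cut by more than $\lambda\mu(N)$. It raises the second term of the objective by at most $\lambda\mu(N)$, which contradicts minimality.

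For the second claim, let $N=K\setminus X$ if $K\subseteq S$, and $N=K\cap X$ if $K\cap S=\emptyset$. If $N\neq\emptyset$, the move lowers the second term by $\lambda\mu(N)$. By (1) and (K3) it raises the cut by less than this, again a contradiction. When $K\subseteq S$, the move preserves the condition $X\subseteq S$, so the argument also applies to $\mathrm{Shrink}$.

For the last claim, let $m=\min\{\mu(S),\mu(H\setminus S)\}$ and $x=\mu(X\triangle S)$. Then $\delta_H(X)+\lambda x\le\delta_H(S)\le\tau m$. Thus $x<m$ and $\delta_H(X)\le\tau(m-x)$. Both sides of $X$ have volume at least $m-x>0$. ∎

## 4 Partitioning a single cluster

In this section and the next, set
$$\varepsilon=2^{-16},\qquad\lambda=\varepsilon\phi,\qquad\psi=\lambda/(2\beta).$$
Fix a cluster $H$, and let $r=w(H)$ and $f(U)=\delta_H(U)+\lambda\mu(U)$. A partition of $H$ is *admissible* if every part has weight at most $7r/8$ or is a certified $\psi$-expander. The *lighter* side of a cut is the one with smaller $w$.

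Algorithm 1 tries three kinds of partitions. Step A handles the case of a cheap balanced cut. Steps B and C handle the case in which most of the weight lies in one optimal leaf.

> **Algorithm 1: Partition$(H,\phi)$**
>
> **A.** Set $Y=H$. While $w(Y)>7r/8$ and $|Y|>1$, apply Theorem 2.2 to $Y$ with $\pi=w$ and detach the lighter side from $Y$. The detached sets and $Y$ form a candidate.
>
> **B.** For each power of two $b\in[\lambda,\,2c(E)+2\lambda\mu(V)]$, find $U\subseteq H$ minimizing $f(U)-8b\,w(U)/r$. If $U\ne\emptyset$, set $Y=U$, and while $\mathrm{Split}(Y,\lambda/2)$ returns a cut, detach its lighter side from $Y$. The set $H\setminus U$, the detached sets and $Y$ form a candidate.
>
> **C.** For each $s\in H$, set $Q=H$ and repeat:
> 1. Replace $Q$ by $\mathrm{Shrink}_H(Q)$. If $s\notin Q$, abandon $s$.
> 2. If $\mathrm{Split}(Q,\lambda/2)$ certifies $Q$, record the candidate $\{Q,H\setminus Q\}$ and go to the next $s$.
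> 3. Otherwise it returns a cut $S$. Replace $Q$ by the side of $\mathrm{Improve}_Q(S)$ containing $s$.
>
> **Return** an admissible candidate with the smallest cut.

The candidate from Step A is always admissible. By Lemma 3.3(3), each iteration of Step C makes $Q$ smaller. Hence the algorithm is well defined and runs in polynomial time. Denote its output by $\mathcal Q_H$. The first lemma is the standard argument for balanced cuts [15].

**Lemma 4.1.** *If $A\subseteq H$ and $r/4\le w(A)\le3r/4$, then $\mathrm{cut}(\mathcal Q_H)\le8\beta\,\delta_H(A)$.*

*Proof.* While Step A runs, both $Y\cap A$ and $Y\setminus A$ have weight more than $r/8$. So detaching a set $S$ costs at most $8\beta\,\delta_H(A)\,w(S)/r$. The detached sets are disjoint, and the bound follows by summing. ∎

**Lemma 4.2.** *If $Z\subseteq H$ and $w(Z)\ge r/4$, then $\mathrm{cut}(\mathcal Q_H)\le14f(Z)$.*

*Proof.* Consider Step B with $f(Z)\le b<2f(Z)$. By minimality,
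$$f(U)-8b\,w(U)/r\ \le\ f(Z)-2b\ \le\ -b .$$
Hence $w(U)\ge r/8$ and $f(U)\le7b$. The candidate is admissible, since $w(H\setminus U)\le7r/8$, the detached sets have weight at most $r/2$, and $Y$ is certified. Detaching a set $S$ costs at most $\lambda\mu(S)/2$. So the candidate cuts at most $\delta_H(U)+\lambda\mu(U)/2\le f(U)\le14f(Z)$. ∎

**Lemma 4.3.** *If $A\subseteq H$ has defect $D$ and $w(A)\ge r/2$, then*
$$\mathrm{cut}(\mathcal Q_H)\le112\beta\,\delta_H(A)+D/64 .$$

*Proof.* Let $k=\delta_H(A)$ and $B=k+6\varepsilon D$. Lemma 3.2 gives a partition $A=K\cup J$ with
$$\lambda\mu(J)\le3B,\qquad\delta_H(K)\le4B,\qquad\delta_H(J)\le k+\delta_H(K)\le5B .$$
If $w(J)\ge r/4$, then Lemma 4.2 with $Z=J$ gives $\mathrm{cut}(\mathcal Q_H)\le112B$.

Otherwise $w(K)\ge r/4$, so $K$ is a core of $H$. Consider Step C for some $s\in K$. The inclusion $K\subseteq Q$ is preserved in line 1 by Lemma 3.3(2), and in line 3 by Lemma 3.3(1). So this run ends with a certified $\psi$-expander $Q\supseteq K$, and the candidate $\{Q,H\setminus Q\}$ is admissible. Since $K$ was feasible in the last call to $\mathrm{Shrink}$,
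$$\delta_H(Q)\le\delta_H(K)+\lambda\mu(Q\setminus K)\le7B+\lambda\mu(Q\setminus A).\tag{2}$$
The cut $Q\cap A$ has capacity at most $k$ inside the $\psi$-expander $Q$. Therefore
$$\lambda\min\{\mu(Q\setminus A),\ \mu(Q\cap A)\}\le\lambda k/\psi=2\beta k .$$
There are two cases.

1. If $\lambda\mu(Q\setminus A)\le2\beta k$, then (2) gives $\mathrm{cut}(\mathcal Q_H)\le7B+2\beta k$.
2. If $\lambda\mu(Q\cap A)\le2\beta k$, then $f(K)\le4B+2\beta k$. Lemma 4.2 with $Z=K$ gives $\mathrm{cut}(\mathcal Q_H)\le56B+28\beta k$.

Each of the three bounds is at most $112\beta k+672\varepsilon D$, and $672\varepsilon<1/64$. ∎

## 5 The Algorithm

### 5.1 Extending a tree for one threshold

> **Algorithm 2: Extend$(T_0,\phi)$**
>
> Process every leaf of $T_0$. To process a cluster $H$, compute $\mathcal Q_H$ by Algorithm 1. If $\mathcal Q_H=\{H\}$, leave $H$ as a leaf. Otherwise make the parts the children of $H$, and recursively process those of weight at most $7w(H)/8$.

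**Lemma 5.1.** *For every clustering tree $T_0$, Algorithm 2 returns in polynomial time an extension $T$ whose leaves are $\psi$-expanders and*
$$\mathrm{cost}(T)\le\tfrac43\,\mathrm{cost}(T_0)+2400\beta\cdot\mathrm{OPT}_\phi .$$

*Proof.* Fewer than $2n$ clusters are processed, and by admissibility every leaf is certified. Along a chain of processed clusters, each weight is at most $7/8$ of the previous one. So the weights in any such chain sum to at most $8$ times the largest.

Let $T^*$ be an optimal tree for $\phi$. Let $\ell(e)$ be the weight of the cluster of $T^*$ in which the edge $e$ is cut, with $\ell(e)=0$ if $e$ is not cut. Then $\mathrm{OPT}_\phi=\sum_ec(e)\ell(e)$. For a processed cluster $H$, let $k_H$ be the total capacity of the edges $e$ of $G[H]$ with $\ell(e)\ge w(H)/2$. We claim that
$$\mathrm{cut}(\mathcal Q_H)\le112\beta\,k_H+\delta(H)/64.\tag{3}$$

Among the clusters of $T^*$ that are leaves or have weight less than $w(H)/2$, let $\mathcal L$ be the family of maximal ones. It is a partition of $V$, and every edge between two of its parts has $\ell(e)\ge w(H)/2$. Hence $\delta_H(A)\le k_H$ whenever $A$ is a union of sets $P\cap H$ with $P\in\mathcal L$.

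If $w(P\cap H)<w(H)/2$ for all $P\in\mathcal L$, then (3) follows from Observation 2.1 and Lemma 4.1. Otherwise some $P\in\mathcal L$ has $w(P\cap H)\ge w(H)/2$. This $P$ must be a leaf of $T^*$, so it is a $\phi$-expander. Now (3) follows from Observation 3.1 and Lemma 4.3.

It remains to sum (3). An edge $e$ contributes to $k_H$ only for a chain of processed clusters of weight at most $2\ell(e)$. Therefore
$$\sum_Hw(H)\,k_H\le16\,\mathrm{OPT}_\phi .$$
An edge $e$ contributes to $\delta(H)$ only if $T$ cuts it, say in the cluster $H_e$. The processed clusters containing exactly one endpoint of $e$ form at most two chains below $H_e$. Therefore
$$\sum_Hw(H)\,\delta(H)\le16\,\mathrm{cost}(T).$$
Combining these bounds,
$$\mathrm{cost}(T)\le\mathrm{cost}(T_0)+1792\beta\cdot\mathrm{OPT}_\phi+\mathrm{cost}(T)/4,$$
and the lemma follows by rearranging. ∎

### 5.2 All thresholds at once

We state the last step for both objectives. Let $(\mathrm{val},\mathrm{opt}_\phi)$ be either $(\mathrm{cost},\mathrm{OPT}_\phi)$ or $(\mathrm{cut},\mathrm{FLAT}_\phi)$.

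**Lemma 5.2.** *Let $\rho,R\ge1$ be polynomially bounded. Suppose that for any $T_0$ and $\phi$ one can compute in polynomial time an extension $T$ of $T_0$ whose leaves are $(\phi/R)$-expanders and which satisfies $\mathrm{val}(T)\le\frac43\mathrm{val}(T_0)+\rho\cdot\mathrm{opt}_\phi$. Then one can compute in polynomial time a tree which, for every $\phi>0$, has a pruning of value at most $6\rho\cdot\mathrm{opt}_\phi$ whose leaves are $(\phi/(2R))$-expanders.*

*Proof.* Let $\Phi$ consist of the powers of two from the last one not exceeding $1/\mu(V)$ to the first one exceeding $R\cdot c(E)$. For the largest $\phi\in\Phi$, only singletons are $(\phi/R)$-expanders.

Let $T^{(0)}$ consist of the root alone. In stage $i=1,2,\dots$, compute an extension of $T^{(i-1)}$ for every $\phi\in\Phi$. Among those of value at most $2^i$, let $T^{(i)}$ be the one with the largest $\phi$. If there is none, put $T^{(i)}=T^{(i-1)}$. Stop when all leaves are singletons. Every $T^{(i)}$ is a pruning of the final tree and has value at most $2^i$.

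If $\mathrm{opt}_\phi=0$, then $V$ is a $\phi$-expander, because $G$ is connected. In that case $T^{(0)}$ is the required pruning. This covers all $\phi\le1/\mu(V)$.

Now let $\phi\in\Phi$ with $\mathrm{opt}_\phi\ge1$, and let $i$ be the smallest index with $2^i\ge3\rho\cdot\mathrm{opt}_\phi$. In stage $i$, the extension for $\phi$ has value at most $\frac43\cdot2^{i-1}+\frac13\cdot2^i=2^i$. So the leaves of $T^{(i)}$ are $(\phi/R)$-expanders, and its value is at most $2^i\le6\rho\cdot\mathrm{opt}_\phi$. If the process stops before stage $i$, the final tree has these properties. Taking the largest $\phi\in\Phi$ shows that the number of stages is polynomial.

For any other $\phi$, use the largest element of $\Phi$ below it. This does not increase $\mathrm{opt}_\phi$, and it either loses a factor of at most $2$ in conductance or gives singleton leaves. ∎

*Proof of Theorem 1.1.* By Lemma 5.1, we may apply Lemma 5.2 with $\rho=2400\beta$ and $R=2^{17}\beta$. ∎

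## 6 Flat clustering into expanders

In this section the graph may be disconnected. Fix $0<\varepsilon\le1/18$ and $R\ge\beta/\varepsilon^2$, and put $\lambda=\varepsilon\phi$. For the analysis, fix a partition $\mathcal P$ of $V$ with $\mathrm{cut}(\mathcal P)\le k$, whose parts $P$ have defects $D_P$ with $\sum_P D_P\le D$.

### 6.1 Lowering the cost of a partition

**Lemma 6.1.** *Given a partition $\mathcal Q=(Q_1,\dots,Q_m)$ of $V$, one can compute in polynomial time a partition $\mathrm{Relabel}(\mathcal Q)=(X_1,\dots,X_m)$, possibly with empty parts, such that:*

1. *$\mathrm{cut}(\mathrm{Relabel}(\mathcal Q))\le\alpha k+8\varepsilon(\mathrm{cut}(\mathcal Q)+D)$;*
2. *every core of $V$ contained in $Q_j$ is contained in $X_j$.*

*Proof.* Add terminals $t_1,\dots,t_m$, and join $t_j$ to each $v\in Q_j$ by an edge of capacity $\lambda\mu(v)$. The multiway cut that places each $X_j$ with $t_j$ has capacity
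$$g(\mathcal X)=\mathrm{cut}(\mathcal X)+\lambda\sum_j\mu(Q_j\setminus X_j).$$
Compute an $\alpha$-approximate minimizer $\mathcal X$ of $g$. Then, for $j=1,\dots,m$, move all vertices of $I_j=\mathrm{Improve}_V(Q_j)$ into $X_j$. By Lemma 3.3(2), a core contained in $Q_j$ lies in $I_j$ and is disjoint from $I_{j'}$ for $j'\ne j$. This proves the second claim.

The moves do not increase $g$, by the isolating cut argument of [7]. Let $d$ be the cut function of the enlarged graph, and put $I=I_j\cup\{t_j\}$ and $X=X_j\cup\{t_j\}$. For $S\subseteq V$ we have $d(S\cup\{t_j\})=\delta(S)+\lambda\mu(S\triangle Q_j)$, so $d(I)\le d(X\cap I)$. Submodularity gives $d(X\cup I)\le d(X)$. The value of $g$ is $d(X)$ plus the capacity of the cut edges with both ends outside $X$. Neither term grows when $X$ becomes $X\cup I$.

To bound $\min g$, assign each $P\in\mathcal P$ entirely to an index $j$ maximizing $\mu(P\cap Q_j)$, and let $m_P=\mu(P\setminus Q_j)$. Some union $S$ of pieces $P\cap Q_i$ satisfies $\min\{\mu(S),\mu(P\setminus S)\}\ge m_P/4$. Indeed, take the largest piece if it has at least half the volume of $P$, and use Observation 2.1 otherwise. Hence $\phi m_P/4\le\delta_P(S)+D_P$. All edges counted by $\delta_P(S)$ lie inside $P$ and are cut by $\mathcal Q$. Summing over $P$ gives
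$$\min g\le k+\lambda\sum_Pm_P\le k+4\varepsilon(\mathrm{cut}(\mathcal Q)+D).$$
The first claim follows, as $\alpha\le2$. ∎

### 6.2 The flat algorithm

> **Algorithm 3: Flat$(\phi,\varepsilon,R)$**
>
> Set $\mathcal Q=\{V\}$ and perform $n$ rounds of the following steps.
> 1. While $\mathrm{cut}(\mathrm{Relabel}(\mathcal Q))<(1-\varepsilon)\,\mathrm{cut}(\mathcal Q)$, replace $\mathcal Q$ by $\mathrm{Relabel}(\mathcal Q)$.
> 2. For each $Q\in\mathcal Q$, set $Y=Q$. While $\mathrm{Split}(Y,\varepsilon\lambda)$ returns a cut $S$, detach from $Y$ the side of $\mathrm{Improve}_Y(S)$ with smaller volume. The detached sets and the final sets $Y$ form the new $\mathcal Q$.
> 3. Record as a candidate the partition obtained by applying Theorem 2.3 with $\psi=\phi/R$ to every set detached in this round. Leave $\mathcal Q$ unchanged.
>
> **Return** a candidate with the smallest cut.

**Lemma 6.2.** *For fixed $\varepsilon$, Algorithm 3 runs in polynomial time and returns a partition into $(\phi/R)$-expanders that cuts at most*
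$$\Big(\alpha+48\varepsilon+\frac{12\gamma}{\varepsilon R}\Big)k+\Big(18\varepsilon+\frac{36\gamma}{R}\Big)D .$$

*Proof.* Cuts are integers, so Step 1 makes $O(\varepsilon^{-1}\log(2+c(E)))$ iterations. By Lemma 3.3(3), every cut made in Step 2 is $\varepsilon\lambda$-sparse. The final sets $Y$ are $(\varepsilon^2\phi/\beta)$-expanders. Hence every candidate consists of $(\phi/R)$-expanders.

When Step 1 ends, Lemma 6.1 gives $(1-9\varepsilon)\,\mathrm{cut}(\mathcal Q)\le\alpha k+8\varepsilon D$. Since $1/(1-9\varepsilon)\le1+18\varepsilon\le2$, at that moment
$$\mathrm{cut}(\mathcal Q)\le(\alpha+36\varepsilon)k+16\varepsilon D.\tag{4}$$

Apply Lemma 3.2 with $H=V$ to every $P\in\mathcal P$. In the rest of the proof, "core" refers only to the cores obtained in this way. Let $J$ be the set of vertices outside them. As $\sum_P\delta(P)\le2k$,
$$\lambda\mu(J)\le6k+18\varepsilon D.\tag{5}$$

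By Lemmas 6.1(2) and 3.3(1), each core always lies in a single part of $\mathcal Q$. Consider the number of parts that contain a core. Step 1 preserves this number and Step 2 cannot decrease it. It increases in at most $n-1$ rounds, so we may fix a round in which it does not increase.

Let $M$ be the union of the sets detached in this round, and let $Q$ be a part at the start of Step 2. All cores inside $Q$ end up in the same piece. If there are none, or if that piece is the final $Y$, then $M\cap Q\subseteq J$. Otherwise that piece is a detached set $Z$, and $Q\setminus Z\subseteq J$. Since $Z$ was the side of smaller volume, $\mu(Z)\le\mu(Q\setminus Z)$. In every case $\mu(M\cap Q)\le2\mu(J\cap Q)$, so $\mu(M)\le2\mu(J)$.

Step 2 adds at most $\varepsilon\lambda\mu(M)$ to the cut, and Step 3 adds at most $\gamma(\phi/R)\mu(M)$. By (5), these sum to at most
$$\Big(\varepsilon+\frac{\gamma}{\varepsilon R}\Big)(12k+36\varepsilon D).$$
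Adding (4) and using $36\varepsilon^2\le2\varepsilon$ gives the claimed bound for the candidate of this round. ∎

*Proof of Theorem 1.2.* Let $\mathcal P$ be an optimal partition, so that $k=\mathrm{FLAT}_\phi$ and $D=0$. Take $\beta=\Theta(\sqrt{\log n})$, and take $\gamma$ from Theorem 2.3. For $R=\max\{\beta,\gamma\}/\varepsilon^2$, the bound of Lemma 6.2 is at most
$$(\alpha+60\varepsilon)k+20\varepsilon D.\tag{6}$$
Choosing $\varepsilon\le\eta/60$ proves part 1. Choosing instead $\varepsilon=1/18$ and $R=324\beta$ gives ratio $O(1+\gamma/\beta)$, which proves part 2.

For part 3, let $T_0$ be any clustering tree, and let $G'$ be $G$ without the edges cut by $T_0$. In $G'$, the partition $\mathcal P$ cuts at most $\mathrm{FLAT}_\phi$, and its parts have defects summing to at most $\mathrm{cut}(T_0)$. Run Algorithm 3 on $G'$ with $\varepsilon=1/60$ and $R=\max\{\beta,\gamma\}/\varepsilon^2$. The resulting expanders are connected in $G'$, so they refine the leaves of $T_0$. By (6), they define an extension $T$ with
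$$\mathrm{cut}(T)\le\tfrac43\,\mathrm{cut}(T_0)+(\alpha+1)\,\mathrm{FLAT}_\phi .$$
Lemma 5.2 now gives ratio $6(\alpha+1)$, which is below $14$ for the algorithm of [20]. ∎

## 7 Inapproximability Results

An *$(a,R)$-approximation* receives $G$ and $\phi$, and returns in polynomial time a solution whose leaves are $(\phi/R)$-expanders and whose value is at most $a$ times the optimum for $\phi$.

**Theorem 7.1.** *Let $a=a(n)\ge1$ and $R=R(n)\ge1$ be polynomially bounded. The following hold even for algorithms restricted to $\phi\le1$, unit weights $w$, and volumes equal to weighted degrees.*

1. *An $(a,R)$-approximation for either objective distinguishes graphs of conductance at least $\phi$ from graphs of conductance less than $\phi/R$.*
2. *An $(a,R)$-approximation for $\mathrm{OPT}_\phi$ gives an $a(2n)$-approximation for classical Hierarchical Clustering.*
3. *If $a$ is constant, an $(a,R)$-approximation for $\mathrm{FLAT}_\phi$ gives an $a$-approximation for Multiway Cut.*

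*The reductions preserve polynomial boundedness of capacities.*

*Proof.* If $V$ is a $\phi$-expander, the optimum is $0$ and the algorithm must return $V$ as its only leaf. If $V$ is not a $(\phi/R)$-expander, it cannot do so. This proves part 1.

For the other parts, we may assume that the given graph $G_0$ is connected. Let it have $n$ vertices and total capacity $C$, and let $W$ be a set of its vertices. Attach to each $z\in W$ a new vertex $z'$ by an edge of capacity $M>\max\{RC^2,\,2anC\}$, where $a$ and $R$ are evaluated at the size of the new graph. Put $\phi=1/(2C)$. We use two facts.

- *A connected set of $G_0$ containing exactly one $z\in W$ forms a $\phi$-expander together with $z'$.* A cut separating $z$ from $z'$ has capacity at least $M$, and its smaller side has volume at most $M+C$. Any other cut has capacity at least $1$ and a side of volume at most $2C$.
- *A set containing two pairs $\{z,z'\}$ is not a $(\phi/R)$-expander.* Cutting off one pair costs at most $C$, both sides have volume at least $2M$, and $C/(2M)<\phi/R$.

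For part 2, let $W=V(G_0)$. By the first fact, $\mathrm{OPT}_\phi$ is at most twice the classical optimum of $G_0$, and hence at most $2nC$. The returned tree costs less than $M$, so it separates no pair. By the second fact, its leaves are exactly the pairs. Contracting them gives a classical tree for $G_0$ of half the cost.

For part 3, let $W$ be the set of terminals. Some optimal multiway cut has connected parts with one terminal each. By the first fact, $\mathrm{FLAT}_\phi$ is at most its capacity. Again the returned partition separates no pair, so by the second fact it separates all terminals. ∎

By part 2 and the hardness result of [5], under the Small Set Expansion Hypothesis it is hard to approximate $\mathrm{OPT}_\phi$ within any constant factor, even with a polynomial loss in conductance.

## 8 Conclusions

Expanders are not closed under subgraphs. Nevertheless, after an $O(\sqrt{\log n})$ relaxation of conductance, hierarchical clustering into expanders admits the best ratio known for classical Hierarchical Clustering, and one tree achieves it for every threshold. For the flat problem, a polylogarithmic relaxation makes the best achievable constant equal to that of Multiway Cut.

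Two questions remain open. The first is whether a constant ratio for $\mathrm{FLAT}_\phi$ is possible with a conductance loss of only $O(\sqrt{\log n})$. The second is whether the trees of Theorem 1.1 and Theorem 1.2(3) can be taken to be the same tree.
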